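\documentclass[onecolumn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of Coogan's Theorems on Separable Lyapunov Functions for Monotone Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a continuously differentiable monotone system with an equilibrium, evolving on an invariant product of nondegenerate intervals. Coogan showed that weighted column-sum or row-sum inequalities for the Jacobian, with suitably bounded state-dependent weights and with strict inequality at the equilibrium, imply global asymptotic stability and yield two separable Lyapunov functions. In this paper, we give a short proof of both theorems that uses no matrix measures, Finsler metrics, or nonsmooth analysis. Monotonicity makes the derivative of the flow a nonnegative matrix, and integrating the hypothesis bounds its weighted column or row sums by one. A single chain of inequalities then gives convergence and the properties of both Lyapunov functions. We also correct the original claim that all sublevel sets of the state-separable function are compact. It holds on closed domains but can fail on others, and we determine exactly when it holds.
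\end{abstract}

\section{Introduction}

Trajectories of a \emph{monotone} system that start in order remain in order \cite{Smith,AS}. For such systems, it is natural to look for Lyapunov functions that are \emph{separable}, meaning a sum or a maximum of terms attached to the individual coordinates \cite{Dirr}. A second source of Lyapunov functions is \emph{contraction} theory, which bounds the distance between trajectories by means of the Jacobian \cite{LS,Sontag10,FS}.

Coogan connected the two subjects, first for constant weights \cite{Coogan16} and then for state-dependent weights \cite[Theorems 1 and 2]{Coogan17}. His hypotheses are sign conditions on weighted column or row sums of the Jacobian, strict only at the equilibrium. The proof in \cite{Coogan17} applies a Finsler--Lyapunov theorem from \cite{FS}, establishes entrainment for periodic nonexpansive systems, computes a path metric, and linearizes at the equilibrium to study properness.

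A shorter argument can be assembled from other work. A componentwise change of coordinates removes the weights \cite[Proposition 4]{MS}. For a constant norm, averaging the matrix measure of the Jacobian along a segment bounds the Dini derivative of the distance to the equilibrium, and a comparison lemma gives convergence \cite[Lemma III.3 and Theorem III.4]{CDGRB}. Sontag recently used logarithmic coordinates and Dini derivatives in a similar way for Michaelis--Menten networks \cite{Sontag26}. To reach Coogan's theorems along this route, one also needs the Kamke condition, the formulas for the $\ell_1$ and $\ell_\infty$ matrix measures, and a further differential inequality for the norm of the vector field.

In this paper, we work with the derivative of the flow, and none of these differential inequalities is needed. This matrix is nonnegative by the definition of monotonicity, so its $\ell_1$ and $\ell_\infty$ norms are computed by \emph{linear} operations, and Coogan's hypotheses control them through the product rule and variation of constants. Writing $V$ and $W$ for the two candidate Lyapunov functions and $\phi$ for the flow, we find that both are nonincreasing and that
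\begin{equation}\label{eq:chain}
\kappa\min\{V(x),r\}\;\le\; V(x)-V(\phi(1,x))\;\le\; W(x)
\end{equation}
for some constants $\kappa,r>0$. The left inequality gives convergence, and the outer inequality shows that $W$ is positive definite and proper at the equilibrium. The only result about differential equations that we quote, beyond the elementary linear theory, is differentiable dependence on initial conditions.

Sections \ref{sec:prelim} and \ref{sec:setup} fix notation and assumptions. Section \ref{sec:main} states the theorems and explains two necessary corrections concerning the domain. The whole proof is in Sections \ref{sec:flow}--\ref{sec:proof}. Section \ref{sec:disc} credits the ideas involved and records two extensions, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors or matrices, including strict ones, are read entry by entry, and $\one$ is the column vector whose entries all equal one. We write $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms on $\R^n$. If $A\ge0$, the induced matrix norms are
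\begin{equation}\label{eq:norms}
\|A\|_1=\max_j\,(\one^TA)_j,\qquad \|A\|_\infty=\max_i\,(A\one)_i .
\end{equation}
A function on a set that is not open is called $C^1$ if it has a $C^1$ extension to an open neighborhood of that set.

\section{Problem Setup}\label{sec:setup}

Let $\X=\X_1\times\cdots\times\X_n$, where each $\X_i\subseteq\R$ is an interval with more than one point. The intervals need not be closed or bounded, and $\X$ carries the relative topology. We study
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\X,
\end{equation}
where $f$ is $C^1$ with Jacobian $J$, and $x^*\in\X$ satisfies $f(x^*)=0$. As in \cite{Coogan17}, the solution $\phi(t,x)$ starting from any $x\in\X$ is assumed to exist and remain in $\X$ for all $t\ge0$.

\begin{definition}\label{def:mon}
The system \eqref{eq:sys} is \emph{monotone} if $\phi(t,x)\le\phi(t,y)$ whenever $x,y\in\X$, $x\le y$, and $t\ge0$.
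\end{definition}

We use the same notion of Lyapunov function as \cite[Definition 2]{Coogan17}.

\begin{definition}\label{def:lyap}
A continuous $U:\X\to\R$ is a \emph{Lyapunov function} on a neighborhood $\mathcal O$ of $x^*$ if:
\begin{enumerate}[label=(\roman*),nosep]
\item $\{x\in\X:U(x)\le\epsilon\}$ is compact and lies in $\mathcal O$ for all small $\epsilon>0$;
\item $U(x^*)=0$, and $U>0$ on $\mathcal O\setminus\{x^*\}$;
\item each $x\in\mathcal O\setminus\{x^*\}$ has a time $\tau>0$ with $U(\phi(\tau,x))<U(x)$ and $U(\phi(t,x))\le U(x)$ for $0<t\le\tau$.
\end{enumerate}
It is \emph{globally proper} if all of its sublevel sets are compact. A \emph{global} Lyapunov function is a globally proper Lyapunov function on $\mathcal O=\X$.
\end{definition}

The flow of a $C^1$ vector field is $C^1$, and $\Phi(t,x):=\frac{\partial\phi}{\partial x}(t,x)$ solves the variational equation
\begin{equation}\label{eq:var}
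\tfrac{\partial}{\partial t}\Phi(t,x)=J(\phi(t,x))\,\Phi(t,x),\qquad \Phi(0,x)=I;
\end{equation}
see \cite[Chapter V, Theorem 3.1]{Hartman}. We apply this to a $C^1$ extension of $f$, so it also holds at boundary points of $\X$. The transition matrix of \eqref{eq:var} from time $s$ to time $t$ is $\Phi(t-s,\phi(s,x))$. Moreover,
\begin{equation}\label{eq:fflow}
f(\phi(t,x))=\Phi(t,x)f(x),
\end{equation}
since both sides solve $\dot z=J(\phi(t,x))z$ with $z(0)=f(x)$.

\section{Main Results}\label{sec:main}

Given $C^1$ functions $\theta_i:\X_i\to\R$, let $\theta(x)$ and $\dot\theta(x)$ be the column vectors with entries $\theta_i(x_i)$ and $\theta_i'(x_i)f_i(x)$, and use the same notation for $\omega$. Define $h:\X\to\R^n$ by
\begin{equation}\label{eq:h}
h_i(x)=\int_{x_i^*}^{x_i}\theta_i(\sigma)\,d\sigma .
\end{equation}
The following are Theorems 1 and 2 of \cite{Coogan17}, with the conditions on the domain made precise.

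\begin{thm}\label{thm:sum}
In the setting of Section \ref{sec:setup}, let \eqref{eq:sys} be monotone. Suppose that $C^1$ functions $\theta_i:\X_i\to[c,\infty)$, where $c>0$, satisfy
\begin{equation}\label{eq:sum}
\theta(x)^TJ(x)+\dot\theta(x)^T\le0\quad\text{for all }x\in\X,\qquad \theta(x^*)^TJ(x^*)<0 .
\end{equation}
Put
\[
V(x)=\sum_{i=1}^n\left|\int_{x_i^*}^{x_i}\theta_i(\sigma)\,d\sigma\right|,\qquad W(x)=\sum_{i=1}^n\theta_i(x_i)|f_i(x)| .
\]
Then the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item The equilibrium $x^*$ is globally asymptotically stable.
\item Both $V$ and $W$ are Lyapunov functions on $\mathcal O=\X$, and along every trajectory they are nonincreasing and tend to zero. In particular, $W$ is a global Lyapunov function if it is globally proper.
\item The function $V$ is a global Lyapunov function if $\X$ is closed. In general, it is one if and only if $h(\X)$ is closed.
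\end{enumerate}
\end{thm}

\begin{thm}\label{thm:max}
In the setting of Section \ref{sec:setup}, let \eqref{eq:sys} be monotone. Suppose that $C^1$ functions $\omega_i:\X_i\to(0,c]$, where $c>0$, satisfy
\begin{equation}\label{eq:max}
J(x)\omega(x)-\dot\omega(x)\le0\quad\text{for all }x\in\X,\qquad J(x^*)\omega(x^*)<0 .
\end{equation}
Then (a)--(c) of Theorem \ref{thm:sum} hold for
\[
V(x)=\max_i\left|\int_{x_i^*}^{x_i}\frac{d\sigma}{\omega_i(\sigma)}\right|,\qquad W(x)=\max_i\frac{|f_i(x)|}{\omega_i(x_i)},
\]
where $h$ is given by \eqref{eq:h} with $\theta_i=1/\omega_i$.
\end{thm}

The statements in \cite{Coogan17} call $V$ a global Lyapunov function without the condition in (c). The next example shows that a condition is needed.

\begin{example}
Take $\dot x=-x$ on $\X=(-1,1)$, with $\theta=\omega=1$. Both \eqref{eq:sum} and \eqref{eq:max} hold, but $V(x)=|x|$ has the noncompact sublevel set $\{V\le1\}=\X$.
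\end{example}

\begin{remark}
The definition of the domain in \cite{Coogan17} does not explicitly exclude one-point intervals. If $\X_k$ is a point, then $f_k=0$ on $\X$ by invariance, and coordinate $k$ contributes nothing to $V$ or $W$. Delete all such coordinates. Since $J_{kj}=0$ on $\X$ for deleted $k$ and retained $j$, the reduced system satisfies \eqref{eq:sum} if the original one does. It inherits \eqref{eq:max} provided the off-diagonal entries of $J$ are nonnegative, a property that \cite{Coogan17} treats as equivalent to monotonicity. So these cases follow from the theorems above. Definition \ref{def:mon} alone is not enough for Theorem \ref{thm:max} on such a domain: $f(x)=(x_1-2x_2,\,-x_2)$ on $\R\times\{0\}$ is monotone and has $J\one<0$, yet the origin is unstable.
\end{remark}

We prove the two theorems together. From now on, $|\cdot|$ and $\|\cdot\|$ are the $\ell_1$ norms for Theorem \ref{thm:sum}. For Theorem \ref{thm:max}, they are the $\ell_\infty$ norms and $\theta_i=1/\omega_i$. With $\Theta(x)=\operatorname{diag}(\theta(x))$, in both cases
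\begin{equation}\label{eq:VW}
V(x)=|h(x)|,\qquad W(x)=|\Theta(x)f(x)|,\qquad V(x)\ge m|x-x^*|,
\end{equation}
where $m>0$ is a common lower bound for the $\theta_i$.

\section{Nonexpansion of the linearized flow}\label{sec:flow}

Define the weighted derivative of the flow,
\[
M(t,x)=\Theta(\phi(t,x))\,\Phi(t,x)\,\Theta(x)^{-1}.
\]

\begin{prop}\label{prop:M}
Under the hypotheses of either theorem, $\|M(t,x)\|\le1$ for all $t\ge0$ and $x\in\X$, and $\|M(t,x^*)\|<1$ for all $t>0$.
\end{prop}

\begin{proof}
Each column of $\Phi(t,x)$ is a limit of difference quotients of $\phi(t,\cdot)$ in a coordinate direction, which can be taken within $\X$ from at least one side. These quotients are nonnegative by monotonicity. Hence $\Phi\ge0$ and $M\ge0$.

Write $x_s=\phi(s,x)$. Under \eqref{eq:sum}, the product rule and \eqref{eq:var} give
\begin{equation}\label{eq:col}
\theta(x_t)^T\Phi(t,x)-\theta(x)^T=\int_0^t\big(\theta^TJ+\dot\theta^T\big)(x_s)\,\Phi(s,x)\,ds\le0 .
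\end{equation}
Multiplying on the right by $\Theta(x)^{-1}$ yields $\one^TM(t,x)\le\one^T$. Under \eqref{eq:max}, variation of constants applied to $s\mapsto\omega(x_s)$ gives
\begin{equation}\label{eq:row}
\Phi(t,x)\omega(x)-\omega(x_t)=\int_0^t\Phi(t-s,x_s)\,\big(J\omega-\dot\omega\big)(x_s)\,ds\le0 .
\end{equation}
Multiplying on the left by $\Theta(x_t)$ yields $M(t,x)\one\le\one$.

At $x=x^*$ we have $\dot\theta=0$, respectively $\dot\omega=0$. The continuous, nonpositive integrand is then strictly negative in every entry at $s=0$ in \eqref{eq:col}, and at $s=t$ in \eqref{eq:row}. So for $t>0$ the inequalities are strict. Now apply \eqref{eq:norms}.
\end{proof}

\section{A one-step decrease estimate}\label{sec:step}

\begin{prop}\label{prop:step}
Under the hypotheses of either theorem, $V$ and $W$ are nonincreasing along trajectories, and there exist $\kappa,r>0$ such that \eqref{eq:chain} holds for all $x\in\X$.
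\end{prop}

\begin{proof}
Since $\theta_i>0$, the map $h$ is a bijection from $\X$ onto a product of intervals containing $0$, and its inverse is $C^1$ in each coordinate. Fix $x\ne x^*$, the case $x=x^*$ being trivial. The curve $\gamma(s)=h^{-1}(s\,h(x))$, $0\le s\le1$, runs from $x^*$ to $x$ in $\X$ and satisfies $\Theta(\gamma(s))\gamma'(s)=h(x)$. By the chain rule,
\[
\tfrac{\partial}{\partial s}\,h(\phi(t,\gamma(s)))=M(t,\gamma(s))\,h(x).
\]
Integrating in $s$, and using $h(\phi(t,x^*))=0$ and Proposition \ref{prop:M}, we obtain
\begin{equation}\label{eq:V}
V(\phi(t,x))\le V(x)\int_0^1\|M(t,\gamma(s))\|\,ds\le V(x).
\end{equation}
By \eqref{eq:fflow}, we also have
\begin{equation}\label{eq:W}
W(\phi(t,x))=|M(t,x)\Theta(x)f(x)|\le W(x).
\end{equation}
As $x$ is arbitrary, $V$ and $W$ are nonincreasing along trajectories.

By Proposition \ref{prop:M}, continuity, and \eqref{eq:VW}, there are $\kappa,r>0$ such that $\|M(1,z)\|\le1-\kappa$ whenever $V(z)\le r$. Since $V(\gamma(s))=sV(x)$, this bound applies to $z=\gamma(s)$ for $s\le\min\{1,r/V(x)\}$. Thus \eqref{eq:V} with $t=1$ gives the left inequality in \eqref{eq:chain}. For the right inequality, $\frac{d}{dt}h(\phi(t,x))=(\Theta f)(\phi(t,x))$, so by \eqref{eq:W},
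\[
V(x)-V(\phi(1,x))\le|h(x)-h(\phi(1,x))|\le\int_0^1W(\phi(t,x))\,dt\le W(x).\qedhere
\]
\end{proof}

\section{Proof of main result}\label{sec:proof}

\begin{proof}[Proof of Theorems \ref{thm:sum} and \ref{thm:max}]
(a) The sequence $V(\phi(k,x))$, $k=0,1,\dots$, is nonnegative and nonincreasing, so its successive differences tend to zero. By \eqref{eq:chain}, the sequence itself tends to zero, and hence $V(\phi(t,x))\to0$ as $t\to\infty$. Now $m|\phi(t,x)-x^*|\le V(\phi(t,x))\le V(x)$, and $V$ is continuous with $V(x^*)=0$. This proves both convergence and stability.

(b) Both functions are continuous and vanish at $x^*$. They are positive elsewhere, $V$ by \eqref{eq:VW} and $W$ by \eqref{eq:chain}. Along trajectories they are nonincreasing, and they tend to zero by (a). This gives (ii) and (iii) of Definition \ref{def:lyap} on $\X$. For (i), note that $h$ maps $\{V\le L\}$ homeomorphically onto
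\begin{equation}\label{eq:sub}
h(\X)\cap\{y\in\R^n:|y|\le L\}.
\end{equation}
This set is compact for small $L$, because an interval containing $0$ meets $[-L,L]$ in a closed set when $L$ is small. For $\epsilon<\kappa r$, \eqref{eq:chain} shows that $\{W\le\epsilon\}$ is a closed subset of $\{V\le\epsilon/\kappa\}$, so it too is compact for small $\epsilon$.

(c) The sets \eqref{eq:sub} are compact for all $L$ if and only if $h(\X)$ is closed. If $\X$ is closed, then each $\{V\le L\}$ is closed, and it is bounded by \eqref{eq:VW}.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Relationship to earlier proofs}

The theorems are Coogan's, and the individual ideas in our proof have precedents. The map $h$ appears in \cite{Coogan17}, where it is used to compute a metric, and in \cite[Proposition 4]{MS} as a change of coordinates. Differentiating the flow along a curve of initial conditions is standard in contraction theory \cite{LS,Sontag10,JDB}. That order preservation combined with a conservation law or a translation symmetry gives nonexpansion goes back to Crandall and Tartar \cite{CT}. Positivity of the variational system is noted in \cite{AS}, and Kawano, Besselink, and Cao \cite{KBC} use it to study contraction through separable functions. We cite \cite{KBC} from memory, without a line-by-line comparison, and do not claim Proposition \ref{prop:M} as a new fact. Splitting a segment at the boundary of a small ball is the device of \cite[Appendix]{Coogan16}, and the left inequality in \eqref{eq:chain} is a discrete-time counterpart of \cite[Lemma III.3]{CDGRB}.

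The simplification comes from how these ideas are combined. The identities \eqref{eq:col} and \eqref{eq:row} replace the Kamke condition, the generalized Jacobian, the matrix measure, and the associated differential inequalities. No norm is ever differentiated, so the nonsmoothness of $V$ and $W$ plays no role. The right inequality in \eqref{eq:chain} says only that displacement is bounded by speed, and it replaces the separate linearization argument for $W$. It also controls $W$ on all of $\X$, as Definition \ref{def:lyap}(i) requires. The argument is specific to $C^1$ monotone systems with diagonal weights. It does not recover the entrainment theorem of \cite{Coogan17} for general norms, or the results of \cite{CDGRB} for Lipschitz vector fields.

\subsection{Weaker and stronger hypotheses}

The strict inequality in \eqref{eq:sum} or \eqref{eq:max} may be replaced by the assumption that $J(x^*)$ is Hurwitz. The bound $\|M\|\le1$ is unaffected, and $M(T,x^*)=\Theta(x^*)e^{TJ(x^*)}\Theta(x^*)^{-1}$ has norm less than one for large $T$. Proposition \ref{prop:step} then holds with $\phi(T,x)$ and $TW(x)$ in place of $\phi(1,x)$ and $W(x)$, and (a)--(c) follow as before. For constant norms, global convergence under a hypothesis of this type is known \cite[Theorem III.6]{CDGRB}.

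In the other direction, suppose that $\theta^TJ+\dot\theta^T\le-\lambda\theta^T$, respectively $J\omega-\dot\omega\le-\lambda\omega$, on $\X$ for some $\lambda>0$. Deriving \eqref{eq:col} with $e^{\lambda s}\theta(x_s)$, respectively \eqref{eq:row} with $e^{-\lambda s}\omega(x_s)$, gives $\|M(t,x)\|\le e^{-\lambda t}$. By \eqref{eq:V} and the right inequality in \eqref{eq:chain}, $W\ge(1-e^{-\lambda})V$, so $W$ is globally proper whenever $V$ is. With constant weights, this gives the final assertions of \cite[Corollaries 1 and 2]{Coogan17} when $\X$ is a closed product of nondegenerate intervals.

\section{Conclusions}\label{sec:concl}

For a $C^1$ monotone system on a product of nondegenerate intervals, Coogan's conditions make the weighted derivative of the flow a nonnegative matrix whose column or row sums are at most one, and less than one at the equilibrium for positive times. Integrating this bound along one curve gives \eqref{eq:chain}, from which global asymptotic stability and both Lyapunov functions follow. The state-separable function is globally proper exactly when $h(\X)$ is closed, and in particular on every closed domain.

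\end{document}
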